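# The Computational Complexity Of Reinforcement Learning With A Short Planning Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Malik, Pacchiano, Srinivasan and Li showed that a game can be learned from polynomially many trajectories if some policy in a given class wins it, and every fatal mistake ends it within a constant number $C$ of steps. Their algorithm calls an oracle for a nonconvex problem, and they left its computational cost open. We give an algorithm that needs no oracle. When $C$ and the number of actions $A$ are constant, it runs in quasi-polynomial time for linear policies, and for ReLU policies of constant depth and polylogarithmic width. It assumes no parametric form for the transitions or the value functions.

The running time is polynomial in the horizon but doubly exponential in the window, since its exponent contains a factor $A^{O(C)}$. We show that this dependence is necessary, already for linear policies and two actions. Under the subexponential hardness of Learning With Errors, these games require time $\exp(A^{\Omega(C)})$, although their sample complexity is $A^{O(C)}$. Unconditionally, statistical query algorithms have complexity $d^{A^{\Omega(C)}}$ in dimension $d$.

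## 1 Introduction

Most reinforcement learning (RL) algorithms with provable running times in large state spaces require the environment to be simple. Typically the transitions, or the Bellman backups of a class of value functions, must be linear in known features [JYWJ20, MRO26]. In video games, it is more plausible that a good *policy* is simple. Moving a paddle towards a ball is easy to describe, even when the next frame and the chance of winning are not.

Malik et al. [MPSL21] identified a property of such games under which a simple policy is enough for learning. A game has *Effective Planning Window* (EPW) $C$ if an agent that makes a fatal mistake loses within $C$ steps. Suppose that some policy in a Lipschitz class with $k$ parameters always wins. They proved that $\widetilde O(H^3A^{2C+2}k/\epsilon^2)$ trajectories suffice to win with probability $1-\epsilon$, where $H$ is the horizon and $A$ is the number of actions.

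This guarantee is purely statistical. At each timestep, their algorithm globally minimizes a sum of products of $C+1$ action probabilities. The objective is nonconvex even for linear policies, and searching a net of parameters takes time exponential in $k$. Malik et al. suspected that the minimization is tractable for suitable network architectures, and asked when this is the case. An algorithm need not use their objective, so we study the underlying question:

<p align="center"><b>If a simple policy wins the game and mistakes are revealed quickly, how much computation does it take to learn to win?</b></p>

Our answer is that the factor $A^{\Theta(C)}$ in the sample complexity moves into the *exponent* of the running time. Our contributions are as follows.

- We give an algorithm for stochastic EPW games that uses no oracle. For constant $A$ and $C$, it runs in quasi-polynomial time for linear policies and for small ReLU networks of any input dimension. To our knowledge, it is the first such algorithm.
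- We introduce a way to learn with rational approximations when decisions are sequential. Existing methods clear all denominators in advance, but here the denominators depend on states that the agent has not yet seen. We let an imagined adversary choose them from a convex set, which turns action selection into a semidefinite program.
- We prove that the doubly exponential dependence on $C$ is necessary, both under a standard cryptographic assumption and in the statistical query model. The hard games have linear winning policies that are easy to learn from demonstrations. The bounds apply whatever architecture the learner uses.

## 2 Related Work

**Short Planning Windows.** The closest work is [MPSL21], whose model we adopt. That paper observes that deterministic games with a fixed initial state can be solved by enumerating action sequences. Laidlaw et al. [LRD23] analyze this approach for general rewards and introduce the related effective horizon. Their extension to stochastic environments [LZRD24] requires a regression oracle that can fit certain value functions. Other work on RL with only a policy class concentrates on sample complexity [JLR+23, KLS25].

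**Computational Hardness Of RL.** Kane et al. [KLLM22] prove hardness when the optimal value functions are linear. Golowich et al. [GMR24] and Rohatgi and Foster [RF25] separate exploration in block MDPs from regression. These results do not concern games that reveal mistakes quickly. Our reduction builds on the observation of Klivans and Sherstov [KS09] that lattice decryption can be expressed by thresholds of one linear function. Our statistical query argument uses the orthogonality of parities, as in [Kea98, BFJ+94]. The additional difficulty here is to reveal every fatal mistake quickly without revealing anything useful.

**Learning Functions Of Halfspaces.** Newman's rational approximation [New64] was used by Beigel et al. [BRS95] to represent intersections of thresholds. Klivans and Servedio [KS08] turned this into a quasi-polynomial learning algorithm under a margin assumption, and Beygelzimer et al. [BPS+19] applied it to multiclass prediction with bandit feedback. These are essentially one-step versions of our problem. Prediction on a sequence of inputs with one bit of feedback at the end was studied by Auer and Long [AL99], who bound mistakes rather than time.

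We also use the Perceptron analysis of Novikoff [Nov62], the simulation of equivalence queries by sampling [Ang88], and the approximation of ReLU networks by rational functions [Tel17]. Reweighting a linear functional by a sum of squares is familiar from [BKS17]. We prove the forms of these tools that we need.

## 3 Problem Formulation

### 3.1 Problem Statement

**Notation & Preliminaries.** We consider an MDP with state space $\mathcal S\subseteq[-1,1]^d$ and an action set $\mathcal A$ of size $A\ge2$. The states are divided into levels $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, with $H\ge2$. An episode is lost, and ends, when it enters a set $\mathcal F$ of failure states. It is *alive* at level $h$ if it reaches $\mathcal S_h\setminus\mathcal F$. The value $V(\pi)$ of a policy is its probability of being alive at level $H-1$.

Policies may depend on the history. All sets and maps are assumed measurable, and $\log$ has base two.

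**Query Model.** The learner plays episodes from $s_0$. It sees the states it visits and the level at which it loses. It cannot reset to an intermediate state. Given $\epsilon,\delta\in(0,1)$, it must return, with probability at least $1-\delta$, a policy of value at least $1-\epsilon$. This policy need not belong to the given class.

Running time counts interactions and arithmetic operations. It includes the cost of executing the returned policy for one episode.

### 3.2 Effective Planning Window And Dominance Conditions

We consider policies that compute a score for each action and pass the scores through a link function.

**Condition 1 (Score-Based Policy Class).** *The policy $\pi(\theta)$ plays action $a$ at state $s$ with probability $\Phi_a(f_\theta(s))$. Here $f_\theta(s)\in\mathbb R^A$, $\theta\in\mathbb R^k$ and $\|\theta\|_2\le B$, where $B\ge1$. For some $\phi\ge1$, the link $\Phi$ satisfies:*

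*(a) $\Phi_a(z)\ge1/A$ whenever $z_a=\max_b z_b$.*

*(b) $|\Phi_a(z)-\Phi_a(z')|\le\phi\|z-z'\|_\infty$ for all $a,z,z'$.*

Softmax satisfies this condition with $\phi=1$. Sparsemax [MA16], the Euclidean projection onto the simplex, satisfies it with $\phi=2$. Sparsemax gives probability zero to every action whose score trails the best by at least one, so it includes deterministic policies with a margin.

We study two kinds of scores.

- **Linear.** Here $f_\theta(s)_a=\langle\theta,x(s,a)\rangle$ for known features $x(s,a)\in[-1,1]^k$. This includes the scores $\langle\theta_a,s\rangle$ of [MPSL21], and wide networks linearized at initialization.
- **ReLU.** Here $f_\theta$ is a fully connected ReLU network on input $s$, with $\ell\ge1$ hidden layers of width at most $u$. The vector $\theta$ lists all weights and biases.

The next two conditions are those of [MPSL21], with an explicit allowance for a small probability of error.

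**Condition 2 (Generic Game).** *There are a parameter $\theta^\star$ and a set $\mathcal S^\star\subseteq\mathcal S\setminus\mathcal F$ of safe states, with $s_0\in\mathcal S^\star$. From each safe state before the last level, one step of $\pi(\theta^\star)$ leaves $\mathcal S^\star$ with probability at most $\zeta$.*

**Condition 3 (Effective Planning Window).** *For every policy and every $h\le H-1-C$, the following holds almost surely: if the episode is alive at level $h+C$, then $s_h\in\mathcal S^\star$.*

The main setting of [MPSL21] is $\zeta=0$, with $\mathcal S^\star$ the set of states from which $\pi(\theta^\star)$ wins almost surely. They allow an exponentially small error for softmax policies. They state Condition 3 for a class containing the uniform policy, which implies it for every policy by absolute continuity. Any upper bound on $C$ also satisfies Condition 3.

Our algorithm uses the policy class only through the following property.

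**Definition 1 (Dominated Action).** Let $\psi:\mathcal S\times\mathcal A\to\mathbb R^K$, and let $\omega^\star\in\mathbb R^K$ be a unit vector. An action $a$ is *dominated* at $s$ if some action $b$ satisfies
$$|\langle\omega^\star,\psi(s,b)\rangle|\ \ge\ 2\max\{1,\,|\langle\omega^\star,\psi(s,a)\rangle|\}.$$

**Condition 4 (Dominance).** *There are a known map $\psi$ with $\|\psi(s,a)\|_2\le\Lambda$, where $\Lambda\ge1$, and an unknown unit vector $\omega^\star$ with the following property. From each safe state before the last level, every undominated action leaves $\mathcal S^\star$ with probability at most $\zeta'$.*

Both kinds of policies satisfy Dominance after a change of features. No separate margin assumption is needed, because a Lipschitz link gives substantial probability to every action whose score is nearly the best. From now on, write $\lambda=\log(Ak\phi B)$.

**Proposition 1.** *Conditions 1 and 2 imply Condition 4 with $\zeta'=2A\zeta$ and $\log(K\Lambda)\le E$, where:*

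*(a) $E=O(A^3\lambda\log(A\phi M))$ for linear scores. Here $M\ge1$ is a known bound on $\sup_s\|f_{\theta^\star}(s)\|_\infty$, and one may always take $M=\sqrt kB$.*

*(b) $E=A^3(2u\ell\lambda)^{O(\ell)}$ for ReLU scores.*

*In both cases $\psi(s,a)$ can be computed in time $2^{O(E)}$.*

The proof is in Appendix A.

## 4 Main Results

We first describe the algorithm and state its guarantee. We then show that its dependence on $C$ cannot be improved qualitatively.

**Certificates Of Failure.** The algorithm plans over windows of $L=2C+1$ steps. It works with homogeneous polynomials, or *forms*, in a variable $\omega\in\mathbb R^K$. Let $r=\lceil\log(2A^L)\rceil$ and define
$$P_{s,a}(\omega)=\big(\|\omega\|_2^2+\langle\omega,\psi(s,a)\rangle^2\big)^r,\qquad Z_s=\frac1A\sum_aP_{s,a}.$$
A *path* $\tau$ is a sequence of at most $L$ state-action pairs. Set
$$G_\tau=\prod_{(s,a)\in\tau}P_{s,a}-\prod_{(s,a)\in\tau}Z_s,$$
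so that $G_\emptyset=0$. We will show that $G_\tau(\omega^\star)\le-1/2$ whenever $\tau$ contains a dominated action. A loss therefore gives a linear constraint on a tensor power of $\omega^\star$.

**Planning Against Unseen States.** A Perceptron can maintain a linear functional $W$ that respects such constraints. The difficulty is to act on $W$, which need not correspond to any parameter $\omega$. Each new state multiplies the relevant polynomials by a factor $Z_s$. This preserves their sign at $\omega^\star$, but it can reverse their sign under $W$. An action that looked good may thus look bad one step later, and the resulting loss teaches the Perceptron nothing.

We guard against every factor that the future could supply. Let $\beta=1+\Lambda^2$ and
$$\mathcal K_j=\Big\{\omega\mapsto(\omega^{\otimes j})^\top X\,\omega^{\otimes j}\ :\ I\preceq X\preceq\beta^jI\Big\}.$$
These sets of forms are convex and compact, and $\mathcal K_0=\{1\}$. Their members are at least one on the unit sphere. Taking Kronecker products gives
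$$\mathcal K_i\cdot\mathcal K_j\subseteq\mathcal K_{i+j}.\tag{1}$$
In particular $P_{s,a},Z_s\in\mathcal K_r$. Define degrees by
$$n_L=0,\qquad n_j=r+An_{j+1},\qquad m=n_0,\qquad e_j=m-rj-n_j.$$
They satisfy
$$m\le2rA^{2C},\qquad e_0=0,\qquad e_{j+1}=e_j+(A-1)n_{j+1}.\tag{2}$$

We identify a form of degree $2m$ with its symmetric coefficient tensor, and use the Euclidean inner product on tensors. For such a form $W$ and a path $\tau$ of length $j$, let
$$v_W(\tau)=\min_{Y\in\mathcal K_{n_j}}\ \max_{R\in\mathcal K_{e_j}}\ \langle W,\ Y\,R\,G_\tau\rangle.\tag{3}$$
Informally, $Y$ represents the states that may lie ahead, and $R$ represents the states behind actions that were not taken. The value (3) can be computed by semidefinite programming. We use it in two routines.

- **The policy $\pi_W$.** Start with the empty path. Given the current path $\tau$ and state $s$, deterministically estimate $v_W(\tau\circ(s,a))$ to within $1/(4L)$ for every $a$. Play an action with the largest estimate, and append the pair to $\tau$.
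- **The update on a path $\tau$ of length $j$.** Put $Y_0=\|\omega\|_2^{2n_j}$. Find $R\in\mathcal K_{e_j}$ that maximizes $\langle W,Y_0RG_\tau\rangle$ to within $1/2$. Replace $W$ by $W-Y_0RG_\tau$.

**Joining The Windows.** A loss early in a window may be due to a mistake made before the window began, and updating on it could corrupt $W$. A loss more than $C$ steps into the window cannot have this defect. The algorithm therefore looks for early losses in a small sample, and for late losses in a much larger one. This keeps errors from compounding over the horizon. Set
$$\Gamma=2(\beta\sqrt K)^m,\qquad U=\lfloor4\Gamma^2\rfloor+9,$$
$$N_1=\Big\lceil\frac H\epsilon\ln\frac{3HU}\delta\Big\rceil,\qquad\alpha=\frac\delta{3HUN_1},\qquad N_2=\Big\lceil\frac1\alpha\ln\frac{3HU}\delta\Big\rceil.$$

> **Algorithm 1**
>
> 1. Set $t=0$, and let $\widehat\pi$ be the empty policy.
> 2. Begin a *stage* by setting $W=0$.
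> 3. Run a *test*, consisting of two batches of $N_1$ and $N_2$ episodes. Each episode follows $\widehat\pi$ up to level $t$, and then follows $\pi_W$ for $L$ steps or until the game ends. A *counterexample* is a first-batch episode that enters $\mathcal F$ at a level in $(t,t+L]$, or a second-batch episode that enters $\mathcal F$ at a level in $(t+C,t+L]$.
> 4. If there are counterexamples, choose one and update $W$ on its path from level $t$ to the loss. Abort if this is the $U$th update of the stage, and otherwise return to Line 3.
> 5. The test has *passed*. If $t+L\ge H-1$, extend $\widehat\pi$ by $\pi_W$ to the end of the game and return it. Otherwise extend $\widehat\pi$ by the first $C+1$ steps of $\pi_W$, increase $t$ by $C+1$, and return to Line 2.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Let*
$$N=(2K\Lambda)^{c(C+1)A^{2C}\log A}\Big(\frac H{\epsilon\delta}\Big)^c.$$
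*Suppose that Conditions 3 and 4 hold for a set $\mathcal S^\star\subseteq\mathcal S\setminus\mathcal F$ containing $s_0$, with $\zeta'\le1/N$. Then Algorithm 1 runs in time at most $N$, counting an evaluation of $\psi$ as one step. With probability at least $1-\delta$, it returns a policy with $V(\widehat\pi)\ge1-\epsilon$.*

Appendix B contains the proof. Substituting Proposition 1 into Theorem 1 gives our main algorithmic result.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Put $\kappa=(C+1)A^{2C+3}\log A$ and*
$$N=\Big(\frac H{\epsilon\delta}\Big)^c\cdot\begin{cases}(Ak\phi B)^{c\kappa\log(A\phi M)}&\text{for linear scores,}\\[3pt]\exp\big(\kappa\,(2u\ell\lambda)^{c\ell}\big)&\text{for ReLU scores.}\end{cases}$$
*In every game satisfying Conditions 1–3 with $\zeta\le1/N$, a policy of value at least $1-\epsilon$ can be found in time $N$, with probability at least $1-\delta$.*

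Suppose that $A$ and $C$ are constant. For linear policies, the time is quasi-polynomial in $k\phi B$, and it is polynomial if $\phi M$ is bounded. For networks, it is quasi-polynomial when the depth is constant and the width is polylogarithmic. The returned policy remembers at most $2C+1$ steps. The number of episodes is also bounded only by $N$, so we use more data than [MPSL21].

Making the linear case polynomial for all $M$ would require progress in supervised learning. Consider a game with one decision, made at a random point $x$, with three scores $0$, $-\langle w_1,x\rangle$ and $-\langle w_2,x\rangle$. Suppose both inner products have magnitude at least one. The first action wins if both are positive, and the other two actions win otherwise. This game has $C=0$, and solving it amounts to learning an intersection of two halfspaces with a margin. To our knowledge no polynomial time algorithm is known for that problem, despite recent progress [APS26, PV26, LITH26].

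We next turn to the dependence on $C$. Our first lower bound uses the subexponential hardness of Learning With Errors (LWE), the problem introduced by Regev [Reg09].

**Assumption 1 (Subexponential LWE).** There are a constant $c_0\in(0,1)$, moduli $24\le q(n)\le n^{O(1)}$, and efficiently sampleable integer errors $e$ with $|e|\le q/24$, such that the following holds for all large $n$. Let $w\in\mathbb Z_q^n$ be uniform. No algorithm running in time $2^{n^{c_0}}$ distinguishes, with advantage $1/n^2$, independent samples $(v,\langle v,w\rangle+e\bmod q)$ with uniform $v\in\mathbb Z_q^n$ from independent uniform samples.

**Theorem 3.** *Fix $A\ge2$ and suppose Assumption 1 holds. For each large $n$ there is a family of games satisfying Conditions 1–3, with linear scores, the sparsemax link, $\zeta=0$, and*
$$d,\ k,\ H,\ B,\ A^C\ \le\ n^{O(1)},$$
*for which the following holds. Any algorithm that, in every game of the family, finds a policy of value at least $1/2$ with probability at least $1/2$ takes time $2^{n^{\Omega(1)}}$.*

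In particular, for some $c>0$, no algorithm solves all such games in time $\exp(A^{cC})$ multiplied by a quasi-polynomial in $d,k,H,B$. By [MPSL21], the same games can be solved from $n^{O(1)}$ trajectories given unlimited computation.

Our second lower bound is unconditional, and it applies when $C$ is constant.

**Definition 2 (Statistical Query).** A query consists of a policy and a function from trajectories to $[0,1]$. The answer is the expectation of the function under the policy, up to an adversarial error of at most $\rho$. A statistical query algorithm accesses the game only through such queries. Its computation is unrestricted.

This adapts the model of Kearns [Kea98]. It covers policy gradient and temporal difference methods, with any architecture, when they rely only on approximate expectations of bounded gradients.

**Theorem 4.** *Let $A\ge2$ and $b\ge1$ satisfy $A^b\ge3$. Put $C=3b-1$, and let $n\ge A^{2b}$. There is a family of games satisfying Conditions 1–3, with linear scores, the sparsemax link, $\zeta=0$, $M\le6A^{b+1}$, $d=O(n^2)$ and $k,H,B\le n^{O(1)}$, for which the following holds. Suppose an algorithm makes $T$ queries of tolerance $\rho$ and, in every game of the family, finds a policy of value at least $1/2$ with probability at least $1/2$. Then*
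$$\frac T\rho\ \ge\ \frac1{18}\,n^{(A^b-10)/8}-2.$$

For large $C$ this bound is $d^{\Omega(A^{C/3})}$, while Theorem 2 solves the same games in time $d^{\widetilde O(A^{2C+3})}$.

The games in both theorems have several further properties, which follow from their construction in Appendix C.

- Every unsafe state leads to a loss within $C$ steps, whatever the agent does. The hardness does not rely on Condition 3 being vacuous in the last $C$ levels.
- All transitions after the first are deterministic.
- The winning policy has a score gap of one at each decision that matters. The multiclass Perceptron therefore learns it from demonstrations in polynomial time.
- Multiplying the parameters by $H$ gives a softmax linear policy with $\zeta\le Ae^{-H}$, so the lower bounds also hold for that class.

## 5 Discussion

A constant planning window and a simple winning policy permit learning in quasi-polynomial time, with no model of the transitions or the values. The price is doubly exponential in the window, and our lower bounds show that a price of this form must be paid. Malik et al. estimate $C\le15$ for Pong, and for windows of that size our running time is far from practical. The lower bounds suggest that explaining the speed of deep RL will require a property of games beyond EPW.

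Three questions remain. First, the exponents in our lower and upper bounds grow as $A^{C/3}$ and roughly $A^{2C}$, and we do not know the correct rate. Second, we do not know whether quasi-polynomial time can be achieved together with polynomial sample complexity. Third, our algorithm needs the error $\zeta$ of the winning policy to be at most the reciprocal of the running time. It would be useful to know how much more error can be tolerated.

## Appendix A: Policy Classes Satisfying Dominance

Put $\gamma=1/(2A\phi)$ and $\xi=\theta/B$, so that $\xi^\star=\theta^\star/B\in[-1,1]^k$. For a polynomial $p$ in $\xi$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

For $D_0,\Delta,M\ge1$, call the scores *$(D_0,\Delta,M)$-rational* if, from each state $s$, we can compute polynomials $q$ and $(p_a)_{a\in\mathcal A}$ of degree at most $D_0$ and norm at most $\Delta$ whose values at $\xi^\star$ satisfy
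$$q\ge1,\qquad|p_a/q|\le M,\qquad|p_a/q-f_{\theta^\star}(s)_a|\le\gamma/4.$$

**Lemma 1.** *If Conditions 1 and 2 hold and the scores are $(D_0,\Delta,M)$-rational, then Condition 4 holds with $\zeta'=2A\zeta$ and*
$$\log(K\Lambda)=O\Big(A^3\log(A\phi M)\,\big[D_0\log(2k)+\log(A\phi\Delta)\big]\Big).$$

**Lemma 2.** *ReLU scores are $(D_0,\Delta,M)$-rational with $D_0,\ \log\Delta,\ \log M\le(2u\ell\lambda)^{O(\ell)}$.*

Both proofs use a version of Newman's polynomial. Given $0<\eta\le1\le X$, set
$$J=\lceil\log(X/\eta)\rceil,\qquad\nu(x)=\prod_{i=0}^J(1+2^ix/X)^2.$$
This polynomial is nonnegative and satisfies
$$\nu(x)\ge\max\{1,\nu(-x)\}\quad(x\ge0),\qquad\qquad\nu(-x)\le\nu(x)/9\quad(\eta\le x\le X).\tag{4}$$
The first inequality holds factor by factor. For the second, some $y=2^ix/X$ lies in $[1,2]$, and this factor has $|1-y|\le(1+y)/3$.

For polynomials $p,q$, write
$$\nu(p;q)=\prod_{i=0}^J(q+2^ip/X)^2=q^{2(J+1)}\nu(p/q).$$
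This is a product of $2(J+1)$ polynomials, each of norm at most $(3/\eta)\max\{\|p\|_1,\|q\|_1\}$.

### A.1 Proof Of Proposition 1

Linear scores are $(1,kB,M)$-rational, with $q=1$ and $p_a=B\langle\xi,x(s,a)\rangle$. Part (a) now follows from Lemma 1, and part (b) from Lemmas 1 and 2. The features constructed below are coefficient vectors of explicit sums and products of polynomials. Each polynomial has $2^{O(E)}$ monomials, so direct expansion takes time $2^{O(E)}$. ∎

### A.2 Proof Of Lemma 1

Use $\nu$ with $\eta=\gamma/2$ and $X=2M$, so that $J=O(\log(A\phi M))$. Fix a state $s$, and define
$$w_{ab}=\nu(p_a-p_b;q)^A,\qquad g_a=2^A\prod_{b\ne a}w_{ab}\prod_{\{b,c\}\not\ni a}(w_{bc}+w_{cb}).$$
Here $\{b,c\}$ ranges over unordered pairs of distinct actions.

Evaluate these polynomials at $\xi^\star$. By (4), the number $Q=\prod_{\{b,c\}}(w_{bc}+w_{cb})$ is at least one, and
$$g_a=2^AQ\prod_{b\ne a}\frac{w_{ab}}{w_{ab}+w_{ba}}.$$
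Let $b^\star$ maximize $p_b/q$. Each of its $A-1$ fractions is at least $1/2$, so $g_{b^\star}\ge2Q$.

Suppose that the true score of $a$ trails the best true score by more than $\gamma$. Then $(p_{b^\star}-p_a)/q\in[\eta,X]$, and (4) gives $0\le g_a\le2^A9^{-A}Q\le Q$. Hence
$$g_{b^\star}\ge2\max\{1,|g_a|\}.\tag{5}$$

Each $g_a$ has degree at most $D=A^3(J+1)D_0$ and norm at most $(\Delta/\eta)^{O(A^3J)}$. Let $K\le(k+1)^D$ be the number of monomials of degree at most $D$. The vector of their values at $\xi^\star$ has Euclidean norm between $1$ and $\sqrt K$. Let $\omega^\star$ be its normalization, and let $\psi(s,a)$ be $\sqrt K$ times the coefficient vector of $g_a$. This gives the stated bound on $K\Lambda$.

The inner product $\langle\omega^\star,\psi(s,a)\rangle$ equals $g_a(\xi^\star)$ times a common factor that is at least one. By (5), every undominated action therefore has a true score within $\gamma$ of the best. Raising that score by at most $\gamma$ would make it maximal. By Condition 1, $\pi(\theta^\star)$ plays the action with probability at least $1/A-\phi\gamma=1/(2A)$. At a safe state, Condition 2 then bounds its probability of leaving $\mathcal S^\star$ by $2A\zeta$. ∎

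### A.3 Proof Of Lemma 2

Use $\nu$ with $X=2(kB)^\ell$ and $\eta=\gamma/(4\ell(kB)^\ell)$, so that $J=O(\ell\lambda)$. Replace each ReLU by
$$x\mapsto\frac{x\,\nu(x)^J}{\nu(x)^J+\nu(-x)^J}.$$
The error is at most $\eta$ when $|x|\le\eta$. By (4), it is at most $X9^{-J}\le\eta$ when $\eta\le|x|\le X$.

Each neuron has at most $k$ parameters, each of magnitude at most $B$. The true pre-activations in layer $i$ are thus bounded by $(kB)^i$. An error of $\varepsilon$ in one layer's pre-activations causes an error of at most $kB(\varepsilon+\eta)$ in the next. By induction, all these errors are at most $\ell(kB)^\ell\eta=\gamma/4$, and all approximate hidden pre-activations stay in $[-X,X]$. The approximate scores have the required accuracy, and are bounded by $M=(kB)^{\ell+1}+1$.

Define the *size* of a polynomial $p$ as $\max\{\deg p,\log\|p\|_1\}$. Suppose a layer's approximate pre-activations are $p_i/q$, where $q(\xi^\star)\ge1$ and all sizes are at most some $S\ge J$. This holds in the first layer with $q=1$ and $S=J$. The outputs of the layer are
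$$\frac{p_i\,\nu(p_i;q)^J}{q\,t_i},\qquad t_i=\nu(p_i;q)^J+\nu(-p_i;q)^J.$$
Each $t_i$ has size $O(J^2S)$, and $t_i(\xi^\star)\ge1$ by (4). Over the common denominator $q\prod_it_i$, the next layer's pre-activations have numerators and denominator of size $O(uJ^2S)$. After $\ell$ layers, all sizes are at most $J\cdot O(uJ^2)^\ell=(2u\ell\lambda)^{O(\ell)}$. ∎

## Appendix B: Upper Bound Proof

We state three lemmas, derive Theorem 1, and then prove the lemmas. The first is the central fact about (3). It shows that, whatever state comes next, some action preserves the value.

**Lemma 3.** *For every form $W$ of degree $2m$, every path $\tau$ of length less than $L$, and every state $s$,*
$$\frac1A\sum_av_W(\tau\circ(s,a))\ \ge\ v_W(\tau).$$

The second is a mistake bound. It holds even if the states are chosen by an adaptive adversary.

**Lemma 4.** *Start from $W=0$. Suppose each update uses a path that was generated by the current policy $\pi_W$ and contains a dominated action. Then fewer than $U$ updates occur.*

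**Lemma 5.** *Throughout Algorithm 1, each action of $\pi_W$ and each update can be computed in time $(2K\Lambda)^{O(m)}$.*

### B.1 Proof Of Theorem 1

There are at most $H$ stages, and each has at most $U$ tests. The algorithm thus plays at most $N_0=HU(N_1+N_2)$ episodes. By (2), we have $m=O((C+1)A^{2C}\log A)$. Lemma 5 now gives the running time. For large enough $c$ we also have $N\ge3LN_0/\delta$, and hence $LN_0\zeta'\le\delta/3$.

Consider a test in the stage that begins at level $t$. Conditioned on the past, its episodes are independent and identically distributed. For one such episode, define:

- $p$, the probability of entering $\mathcal F$ at a level in $(t,t+L]$;
- $p_{\rm late}$, the probability of entering $\mathcal F$ at a level in $(t+C,t+L]$;
- $p_{\rm unsafe}$, the probability of being alive but unsafe at level $t$.

We exclude three events.

1. Some test passes although $p>\epsilon/H$ or $p_{\rm late}>\alpha$. By the choice of $N_1$ and $N_2$, such a test passes with probability at most $\delta/(3HU)$. This event has probability at most $\delta/3$.
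2. In some test with $p_{\rm unsafe}\le\alpha$, a first-batch episode is alive but unsafe at level $t$. This has probability at most $HUN_1\alpha=\delta/3$.
3. Within the window of some episode, an undominated action leads from a safe state out of $\mathcal S^\star$. This has probability at most $LN_0\zeta'\le\delta/3$.

Assume that none of them occurs. We also discard the null event on which a sampled episode violates Condition 3.

*Every stage has $p_{\rm unsafe}\le\alpha$.* In the first stage this probability is zero. Consider the passing test of a stage that begins at level $t$ and is not the last, so that $t+2C+1<H-1$. By Condition 3, an episode of this test that is alive but unsafe at level $t+C+1$ almost surely loses by level $t+2C+1=t+L$. Such a loss is late. The probability of being alive but unsafe at level $t+C+1$ is therefore at most $p_{\rm late}\le\alpha$. This probability is exactly $p_{\rm unsafe}$ for the next stage.

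*The algorithm does not abort.* A first-batch counterexample is safe at level $t$, because the second event is excluded. A second-batch counterexample is alive at level $t+C$, so it is safe at level $t$ by Condition 3. Thus every counterexample path starts in $\mathcal S^\star$ and leads to $\mathcal F$. The first action that leaves $\mathcal S^\star$ is dominated, because the third event is excluded. Lemma 4 shows that each stage makes fewer than $U$ updates.

*The output has value at least $1-\epsilon$.* Through the last step appended in any stage, $\widehat\pi$ agrees with the policy of that stage's passing test. The probability of losing during those appended steps is therefore at most $p\le\epsilon/H$. Summing over stages completes the proof. ∎

### B.2 Proof Of Lemma 3

Let $\tau$ have length $j$, and write $\tau_a=\tau\circ(s,a)$. The definition of $Z_s$ gives the polynomial identity
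$$\frac1A\sum_aG_{\tau_a}=Z_sG_\tau.\tag{6}$$

For each action $a$, let $Y_a\in\mathcal K_{n_{j+1}}$ attain the minimum in $v_W(\tau_a)$. By (1), the form $Y=Z_s\prod_aY_a$ belongs to $\mathcal K_{r+An_{j+1}}=\mathcal K_{n_j}$. Hence there is $R\in\mathcal K_{e_j}$ with
$$\langle W,YRG_\tau\rangle\ge v_W(\tau).$$

By (1) and (2), the form $R\prod_{b\ne a}Y_b$ belongs to $\mathcal K_{e_{j+1}}$. It is a feasible response to $Y_a$, and so
$$v_W(\tau_a)\ \ge\ \Big\langle W,\ R\Big(\prod_bY_b\Big)G_{\tau_a}\Big\rangle.$$
The multiplier of $G_{\tau_a}$ is now the same for every $a$. Averaging over $a$ and applying (6) gives
$$\frac1A\sum_av_W(\tau_a)\ \ge\ \langle W,YRG_\tau\rangle\ \ge\ v_W(\tau).\qquad∎$$

### B.3 Proof Of Lemma 4

Consider an update $W\leftarrow W-F$, where $F=Y_0RG_\tau$. We claim that
$$\langle W,F\rangle\ge-1,\qquad F(\omega^\star)\le-\tfrac12,\qquad\|F\|\le\Gamma.\tag{7}$$

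For the first inequality, note that $v_W(\emptyset)=0$. By Lemma 3 and the accuracy of the estimates, each step of $\pi_W$ lowers $v_W$ by at most $1/(2L)$. Thus $v_W(\tau)\ge-1/2$. Since $Y_0$ is feasible in (3) and $R$ is within $1/2$ of a best response to it, we get $\langle W,F\rangle\ge-1$.

For the second, evaluate all forms at $\omega^\star$. We always have $P_{s,a}\le AZ_s$. If $b$ dominates $a$, the inequality $4\max\{1,x^2\}\ge2(1+x^2)$ gives
$$P_{s,a}\le2^{-r}P_{s,b}\le2^{-r}AZ_s.$$
The path contains a dominated action, so
$$\prod_\tau P_{s,a}\ \le\ 2^{-r}A^L\prod_\tau Z_s\ \le\ \frac12\prod_\tau Z_s.$$
The values of $Z_s$, $Y_0$ and $R$ are all at least one. Hence $G_\tau(\omega^\star)\le-1/2$ and $F(\omega^\star)\le-1/2$.

For the third, (1) shows that $F$ is a difference of two members of $\mathcal K_m$. Each is represented by a matrix of Frobenius norm at most $(\beta\sqrt K)^m$. Its symmetric coefficient tensor is an orthogonal projection of that matrix, so it obeys the same bound. This proves (7).

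After $i$ updates, (7) gives $W(\omega^\star)\ge i/2$ and $\|W\|^2\le i(\Gamma^2+2)$. We also have
$$W(\omega^\star)=\langle W,(\omega^\star)^{\otimes2m}\rangle\le\|W\|.$$
Therefore $i\le4\Gamma^2+8<U$. ∎

### B.4 Proof Of Lemma 5

We store $W$ as a tensor with $K^{2m}$ entries. It always satisfies $\|W\|\le U\Gamma$.

Represent $Y$ and $R$ by the matrices $\mathbf Y$ and $\mathbf R$ in the definition of $\mathcal K_j$. The objective in (3) is then $\operatorname{tr}(\mathbf M\mathbf R)$, where $\mathbf M$ is a symmetric matrix depending linearly on $\mathbf Y$. The coefficients of this dependence can be computed in time $(2K\Lambda)^{O(m)}$. Diagonalizing $\mathbf M$ shows that
$$\max_{I\preceq\mathbf R\preceq\beta^{e_j}I}\operatorname{tr}(\mathbf M\mathbf R)=\operatorname{tr}\mathbf M+(\beta^{e_j}-1)\min\{\operatorname{tr}\mathbf V:\ \mathbf V\succeq0,\ \mathbf V\succeq\mathbf M\}.$$

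Thus (3) is a semidefinite program in $(\mathbf Y,\mathbf V)$, with matrices of order at most $K^m$. If $n_j=0$, we drop the fixed variable $\mathbf Y$. We may bound $\mathbf V$ by a large enough multiple of the identity without changing the optimum. The feasible region then has explicit inscribed and circumscribed balls whose radii have ratio $(2K\Lambda)^{O(m)}$, and the objective has norm $(2K\Lambda)^{O(m)}$.

Given such balls and a separation oracle, the ellipsoid method finds a feasible point with additive error $\eta$ in time polynomial in the dimension and in the logarithms of these bounds and $1/\eta$ [GLS88]. Separation here amounts to testing positive semidefiniteness. The update requires only linear optimization over $\mathbf R$, to which the same argument applies. ∎

## Appendix C: Lower Bound Proofs

Both lower bounds use one game. The agent repeatedly guesses an integer that is hidden in its observation. Every wrong guess costs the same number of lives, which will give the EPW condition. The residue of the guess modulo three determines only *when* those lives are lost. We choose the timing so that, to a learner, each round looks like a fair coin toss.

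**Codes.** A *code* of range $Q$ consists of a distribution over keys $w$, a reference distribution $\mathcal D_0$, and distributions $\mathcal D_{w,y}$ for $y\in\{0,1,2\}$. The distributions $\mathcal D_0$ and $\mathcal D_{w,y}$ are over vectors with at most $n+1$ coordinates in $[0,1]$.

Each key determines an affine function $\mu_w$ with coefficients of magnitude $n^{O(1)}$. For every $x$ in the support of $\mathcal D_{w,y}$, we require $\mu_w(x)$ to lie within $1/4$ of an integer
$$\iota_w(x)\in\{0,\dots,Q-1\},\qquad\iota_w(x)\equiv y\pmod3.$$

**The Game.** Let $\mathcal A=\{0,\dots,A-1\}$, and let $b\le n$ satisfy $A^b\ge Q$. A game is specified by keys $w_1,\dots,w_{2n}$. In the analysis these are drawn independently, and they remain fixed across episodes.

The transition from $s_0$ does not depend on the action. It draws:

- independent uniform labels $y_1,\dots,y_n\in\{0,1,2\}$;
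- an independent number of lives $z\in\{1,\dots,2n+1\}$, with $\Pr(z>j)=2^{-j}$ for $0\le j\le2n$;
- vectors $x_j\sim\mathcal D_{w_j,y_j}$ for $1\le j\le2n$, independently given the labels, where $y_{n+1},\dots,y_{2n}$ are the ternary digits of $z-1$.

There follow $n+2$ rounds of $b$ steps each, so $H=2+(n+2)b$. In round $i$, the actions are read as the base-$A$ digits of a guess $g_i$, most significant digit first. A round $i\le n$ is *active* unless it has been marked as a *penalty round*. The last two rounds are never active.

Write $\iota_i=\iota_{w_i}(x_i)$. At the end of an active round, one of three rules applies.

1. If $g_i=\iota_i$, nothing happens.
2. If $g_i\not\equiv y_i\pmod3$, the agent loses two lives.
3. If $g_i\equiv y_i\pmod3$ but $g_i\ne\iota_i$, the next two rounds are marked as penalty rounds.

At the end of a penalty round, the agent loses one life regardless of its actions. The episode enters $\mathcal F$ once at least $z$ lives have been lost.

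**The States.** A state records $x_1,\dots,x_{2n}$, the level and the past actions, scaled into $[-1,1]$. For fixed keys, these determine the labels, the lives and the status of each round. The game is therefore an MDP.

We append some redundant coordinates. Before an action, the digits played so far in the round restrict the guess to an interval $[o,o+Ah)$, where $h$ is a power of $A$. We append $o/A^b$ and $h/A^b$. For each $i\le n$, we also append the vector $(1,x_i)$ multiplied by the indicator that the current round is $i$. Then $d=O(n^2)$, and the state vector can be computed from the $x_j$ and the actions without the keys.

**Lemma 6.** *The game satisfies Conditions 1–3 with the sparsemax link, scores $\langle\theta_a,s\rangle$, and*
$$\zeta=0,\qquad C=3b-1,\qquad k=Ad,\qquad B\le(nA^b)^{O(1)},\qquad M\le6A^{b+1}.$$
*From any state outside $\mathcal S^\star\cup\mathcal F$, every action sequence loses within $C$ steps.*

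**Hybrids.** For $0\le j\le2n$, define a process $\mathcal H_j$ whose episodes stop at the end of round $n$. It draws $z$ and the labels as above. It draws $x_i\sim\mathcal D_{w_i,y_i}$ for $i\le j$, and $x_i\sim\mathcal D_0$ for $i>j$. Rounds $i\le j$ follow the rules of the game. At the end of each round $i>j$, an independent fair coin decides whether the episode is lost.

Thus $\mathcal H_{2n}$ is the real game, truncated after round $n$. The process $\mathcal H_0$ does not depend on the keys, and in it every policy survives round $n$ with probability $2^{-n}$.

**Lemma 7.** *For each $1\le j\le2n$ there is a simulator that knows only $w_1,\dots,w_{j-1}$ and, in each episode, requests one vector $x_j$ for a label $y_j$ that it draws. It produces $\mathcal H_j$ if requests are answered from $\mathcal D_{w_j,y_j}$, and $\mathcal H_{j-1}$ if they are answered from $\mathcal D_0$. It is efficient if the code can be sampled efficiently.*

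### C.1 Proof Of Theorem 3

Let $w\in\{0,\dots,q-1\}^n$ be uniform. To sample $\mathcal D_{w,y}$, take an LWE sample $(v,t)$ with secret $w$, and output
$$x=\frac1q\Big(v,\ \big(t+\lfloor yq/3\rfloor\big)\bmod q\Big).\tag{8}$$
Let $\mathcal D_0$ be uniform on $\{0,1/q,\dots,(q-1)/q\}^{n+1}$. If $(v,t)$ is uniform instead, then (8) has law $\mathcal D_0$ for every $y$.

Set
$$\mu_w(x)=3nq+3\Big(x_{n+1}-\sum_{l=1}^nw_lx_l\Big),$$
where subscripts denote coordinates. This number lies in $[0,3nq+3]$. Under $\mathcal D_{w,y}$, it differs from an integer congruent to $y$ modulo three by at most $3(|e|+1)/q\le1/4$. We thus have a code of range $Q=3nq+4$. Take $b=\lceil\log_AQ\rceil$. Then $A^C\le(AQ)^3$, and Lemma 6 gives the stated parameters.

Suppose a learner solves all these games in time $T\le2^{n^{c_0}/2}$. Run it, and then run its output for one episode, halting if the time limit is exceeded. Stop and accept as soon as any episode survives round $n$. This experiment uses only truncated episodes.

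Under $\mathcal H_{2n}$ it accepts with probability at least $1/4$, since the final episode of an uninterrupted run would win with at least that probability. Under $\mathcal H_0$ it accepts with probability at most $(T+1)2^{-n}$, which is at most $1/8$ for large $n$.

Now choose $j$ uniformly from $\{1,\dots,2n\}$ and draw $w_1,\dots,w_{j-1}$. Run the experiment on the simulator of Lemma 7, answering its requests by applying (8) to challenge samples. The differences between consecutive hybrids telescope. This procedure therefore distinguishes LWE samples from uniform samples with advantage at least $1/(16n)$. Its running time is $Tn^{O(1)}$, which contradicts Assumption 1 for large $n$. ∎

### C.2 Proof Of Theorem 4

Put $\sigma=\lfloor(A^b-1)/2\rfloor\ge1$. Let $w$ be uniform among the vectors in $\{0,1\}^n$ with $\sigma$ ones. Under $\mathcal D_0$, let $x=v/2$ for a uniform $v\in\{0,1,2\}^n$. Under $\mathcal D_{w,y}$, condition on $\langle w,v\rangle\equiv y\pmod3$. With $\mu_w(x)=2\langle w,x\rangle$, this is a code of range $2\sigma+1\le A^b$. Lemma 6 gives the stated parameters.

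The density of $\mathcal D_{w,y}$ with respect to $\mathcal D_0$ is
$$1+2\operatorname{Re}\exp\big(2\pi\mathrm i(\langle w,v\rangle-y)/3\big).$$
For any $F:\mathbb Z_3^n\to[0,1]$, the two expectations of $F$ thus differ by at most $2|\widehat F(w)|$. By Parseval's identity and Cauchy–Schwarz, this difference is at most $2\binom n\sigma^{-1/2}$ on average over $w$.

Fix a policy and a $[0,1]$-valued function of the truncated trajectory. Given $w_1,\dots,w_{j-1}$ and $y_j$, the expected value of this function in the simulator of Lemma 7 is a function of $x_j$ that does not depend on $w_j$. We apply the previous bound to each of the $2n$ hybrid steps. On average over the keys, the expectations under $\mathcal H_{2n}$ and $\mathcal H_0$ then differ in absolute value by at most
$$4n\binom n\sigma^{-1/2}.\tag{9}$$

Given a query, define its *default answer* as the expectation, under $\mathcal H_0$, of the query function times the indicator of losing by the end of round $n$. Apply (9) to this product, and also to the indicator of surviving round $n$. The mean absolute difference between the true expectation and the default answer is at most
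$$8n\binom n\sigma^{-1/2}+2^{-n}\ \le\ 9n^{1-\sigma/4}\ =:\ \varepsilon_0.$$
Here we used $2^n\ge\binom n\sigma\ge(n/\sigma)^\sigma\ge n^{\sigma/2}$. The same argument shows that every fixed policy has mean value at most $\varepsilon_0$.

Let the oracle give the default answer whenever it is within tolerance, and the true expectation otherwise. Fix the learner's randomness. The queries and the output that result from default answers do not depend on the keys. By Markov's inequality, one of these answers is outside the tolerance with probability at most $T\varepsilon_0/\rho$. The corresponding output has value at least $1/2$ with probability at most $2\varepsilon_0$.

Success therefore requires $(T/\rho+2)\varepsilon_0\ge1/2$. Since $\sigma/4-1\ge(A^b-10)/8$, the theorem follows. ∎

### C.3 Proof Of Lemma 6

Call an active round *spoiled* once the agent has played a digit that differs from the corresponding digit of $\iota_i$. Define the *debt* as twice the number of spoiled rounds so far. Let $\mathcal S^\star$ consist of $s_0$ and all states whose debt is less than $z$. The number of lives lost never exceeds the debt, so $\mathcal S^\star\cap\mathcal F=\emptyset$.

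A spoiled round $i$ costs exactly two lives, and they are lost by the end of round $i+2$ regardless of later actions. This is at most $3b-1$ steps after the state in which the round becomes spoiled, and it is within the horizon. Hence a state with debt at least $z$ leads to a loss within $3b-1$ steps. This proves Condition 3 and the last claim of the lemma.

It remains to give a linear policy that never increases the debt. In a round $i\le n$, with current interval $[o,o+Ah)$, set
$$f_{\theta^\star}(s)_a=4a\Big(\mu_{w_i}(x_i)-o-\frac{h-1}2\Big)-2a^2h.$$
This is linear in the appended coordinates, with $\|\theta^\star\|_2\le(nA^b)^{O(1)}$. The expression in parentheses has magnitude at most $A^b$, so the scores are bounded by $6A^{b+1}$. In the last two rounds the indicator coordinates vanish. The same bound holds there, and the actions have no effect on the outcome.

Consecutive scores differ by
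$$f_{\theta^\star}(s)_{a+1}-f_{\theta^\star}(s)_a=4\Big(\mu_{w_i}(x_i)-o-(a+1)h+\frac12\Big).$$
Since $|\mu_{w_i}(x_i)-\iota_i|\le1/4$, this difference is at least $1$ when $\iota_i\ge o+(a+1)h$, and at most $-1$ otherwise. If the earlier digits of the round are correct, the next correct digit thus leads all others by at least one, and sparsemax plays it surely. The policy never spoils a new round, so Condition 2 holds with $\zeta=0$. ∎

### C.4 Proof Of Lemma 7

The simulator runs $\mathcal H_j$, obtaining $x_j$ through its request. Apart from generating $x_j$, the only possible use of $w_j$ is to distinguish rules 1 and 3 in round $j$, when $j\le n$. Neither rule costs a life in that round, and all later rounds of $\mathcal H_j$ are decided by coins. The simulator therefore needs only to test whether $g_j\equiv y_j\pmod3$, and it knows $y_j$. This proves the first claim.

Now suppose $x_j\sim\mathcal D_0$. If $j>n$, the result is $\mathcal H_{j-1}$ by definition. If $j\le n$, we must show that survival of round $j$ is a fair coin given everything the agent has seen.

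In this case, the vectors $x_1,\dots,x_{2n}$ and the labels $y_1,\dots,y_{j-1}$ are jointly independent of $(y_j,z)$. Condition on them, on the keys, on previous episodes, on the agent's randomness, and on survival through round $j-1$. This determines the guess $g_j$, the status of round $j$, and the number $t\le2(j-1)$ of lives already lost.

The label $y_j$ remains uniform and independent of $z$. The only information about $z$ is that $z>t$. A penalty round is therefore survived with probability $\Pr(z>t+1\mid z>t)=1/2$. An active round is survived with probability
$$\frac13+\frac23\Pr(z>t+2\mid z>t)=\frac13+\frac23\cdot\frac14=\frac12.$$
The process seen by the agent is thus $\mathcal H_{j-1}$. ∎

## References

[AL99] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

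[APS26] J. Alman, S. Patel and R. A. Servedio. Learning functions of halfspaces. *STOC*, 2026. arXiv:2603.08700.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[BKS17] B. Barak, P. K. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[BPS+19] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019. arXiv:1902.02244.

[BRS95] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GMR24] N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

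[JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

[JYWJ20] C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[KLLM22] D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

[KLS25] A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[KS08] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

[KS09] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

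[LITH26] Learning intersections of two halfspaces. Preprint, arXiv:2612.19653, 2026.

[LRD23] C. Laidlaw, S. Russell and A. Dragan. Bridging RL theory and practice with the effective horizon. arXiv:2304.09853, 2023.

[LZRD24] C. Laidlaw, B. Zhu, S. Russell and A. Dragan. The effective horizon explains deep RL performance in stochastic environments. *ICLR*, 2024.

[MA16] A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.

[MPSL21] D. Malik, A. Pacchiano, V. Srinivasan and Y. Li. Sample efficient reinforcement learning in continuous state spaces: A perspective beyond linearity. arXiv:2106.07814, 2021.

[MRO26] Z. Mhammedi, A. Rakhlin and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

[New64] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

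[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[PV26] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

[RF25] D. Rohatgi and D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[Tel17] M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.
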